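# A predictor-corrector interior-point algorithm for sufficient linear complementarity problems that adapts to the best row scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a predictor-corrector interior-point algorithm for linear complementarity problems with a sufficient $n\times n$ matrix and a known strictly feasible point. It is given a number $\kappa$ such that some positive row scaling of the matrix is a $P_*(\kappa)$-matrix. It is not given the scaling. We work in the real-number model and measure cost in units of $n^3$ operations, the price of one dense Newton step. A randomized variant reaches duality gap $\varepsilon$ at expected cost $O(\sqrt{1+\kappa}\,\mathcal L\log n+n\mathcal L_0)$, and a deterministic variant at cost $O((1+\kappa)\mathcal L)$. Here $\mathcal L_0$ measures, logarithmically, the condition number of the scaling and the non-centrality of the starting point, and $\mathcal L=1+\mathcal L_0+\log((x^0)^Ts^0/\varepsilon)$. Both bounds also hold for a more general parameter defined by absolute norms.

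**Keywords.** Complexity analysis; Interior-point algorithm; Linear complementarity problems; Optimized handicap; Predictor-corrector.

**2020 Mathematics Subject Classification.** 90C33, 90C51.

## 1. Introduction

Linear complementarity problems (LCPs) include the optimality conditions of linear and convex quadratic programming [3] and discounted stochastic games [7]. The general problem is NP-hard. Kojima et al. [11] showed that interior-point algorithms (IPAs) solve LCPs with $P_*(\kappa)$-matrices in time polynomial in the input size and $\kappa$. The least valid $\kappa$ is the handicap of the matrix.

Predictor-corrector (PC) IPAs for this class go back to Miao [14]. Illés, Rigó and Török [8] derived one from the algebraically equivalent transformation (AET) technique of Darvay [4]. Their main result, [8, Theorem 5.6], is the iteration bound
$$O\Big((1+\kappa)\sqrt n\,\log\frac{n\mu^0}{\varepsilon}\Big)$$
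for starting points in a narrow neighbourhood of the central path. Every iteration solves two new Newton systems.

Two recent papers improve the dependence on $\kappa$. Ma, Végh and Vladu [12] halve the duality gap with
$$O\big(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\big)$$
Newton systems. E.-Nagy and Végh [5] replace the handicap by the optimized handicap, its infimum over positive row scalings, which can be exponentially smaller. They find a scaling by running the ellipsoid method around an IPA. As noted in [12], the two results combine to give square-root dependence on the optimized handicap, but with larger polynomial factors.

We show that these factors are not needed. Suppose that a strictly feasible point is given and that $WM$ is a $P_*(\kappa)$-matrix for an unknown positive diagonal $W$. Our algorithm has expected cost
$$O\big(\sqrt{1+\kappa}\,\mathcal L\log n+n\mathcal L_0\big)$$
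in units of $n^3$ operations. The matrix $W$ enters only through the logarithm of its condition number, and the term $n\mathcal L_0$ does not depend on $\varepsilon$. A deterministic variant costs $O((1+\kappa)\mathcal L)$ units. Under the assumptions of [8] we may take $W=I$, and then $n\mathcal L_0=O(1)$.

These are bounds on total work. The algorithm takes more predictor steps than that of [8], but each needs only a rank-one update. It does not solve all sufficient LCPs in polynomial time, and for linear programming faster methods are known [9].

The method has two ingredients. First, it raises the target weights of coordinates that move too fast. A potential built from the unknown scaling limits how often this happens. Second, it replaces the curves $x_is_i=\text{const}$ by random polygons, along which the path can be followed exactly. The polygons must be redrawn whenever the direction of the weights changes, and this could gradually destroy centrality. A product inequality (Lemma 4.4) shows that it does not.

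Several ideas come from earlier work. Rank-one updating and the form of the potential are due to Karmarkar [10], and Sturm and Zhang [19] change one scaling entry per iteration. Raising the weights of congested coordinates is familiar from flow algorithms [2, 13]. Piecewise linear path following is classical [6], and counting pivots through random geometry follows the spirit of [18]. Our admissible norms resemble those of the joint spectral radius [16], and Lemma 4.4 uses Mirsky's labelling of a partial order [15].

Section 2 contains the preliminaries and Section 3 the algorithm. Section 4 analyses the steps, and Section 5 proves the complexity bound. Section 6 gives two examples and Section 7 concludes.

## 2. Preliminaries

### 2.1. Linear complementarity problems and $P_*(\kappa)$-matrices

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, with $n\ge2$, we seek $x,s$ with
$$-Mx+s=q,\qquad x,s\ge0,\qquad xs=0. \tag{LCP}$$
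Operations on vectors are componentwise, and $\mathbf e$ is the all-one vector. The set of pairs $x,s>0$ with $-Mx+s=q$ is denoted by $\mathcal F^+$.

The matrix $M$ is a $P_*(\kappa)$-matrix if
$$y^TMy+4\kappa\sum_i\max\{y_i(My)_i,0\}\ge0\quad\text{for all }y\in\mathbb R^n .$$
Throughout, $M$ is sufficient, that is, a $P_*(\kappa')$-matrix for some $\kappa'$. The value of $\kappa'$ never enters our bounds. We use only the following consequence.

**Lemma 2.1.** *If $(x,s)\ne(x',s')$ both satisfy $-Mx+s=q$, then for some $i$ the points $(x_i,s_i)$ and $(x_i',s_i')$ are distinct and comparable in the componentwise order.*

*Proof.* Otherwise, for $y=x-x'$, all products $y_i(My)_i$ are nonpositive and at least one is negative. This contradicts the $P_*(\kappa')$ inequality. □

We are given $(x^0,s^0)\in\mathcal F^+$. Let $\mu^0$ and $\gamma^0$ be the arithmetic and geometric means of the numbers $x_i^0s_i^0$, and let $0<\varepsilon<n\mu^0$. Arithmetic, comparisons, elementary functions and drawing an exponential random variable have unit cost.

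### 2.2. Algebraic equivalent transformation technique

Apply the AET function $\varphi(t)=\sqrt t$ to the equation $xs=u^2$. The full Newton step from $(\bar x,\bar s)$ then leads to the solution of
$$-Mx+s=q,\qquad \frac xd+ds=2u, \tag{2.1}$$
with $d=\sqrt{\bar x/\bar s}$. We use (2.1) for arbitrary $d,u>0$.

With $D=\operatorname{diag}(d)$, the system reads $(M+D^{-2})x=2u/d-q$. Its solution is unique by Lemma 2.1, and we write it as
$$x=du(\mathbf e+z),\qquad s=\frac ud(\mathbf e-z).$$
Thus $xs=u^2(\mathbf e-z^2)\le u^2$, and $(x,s)\in\mathcal F^+$ exactly when $\|z\|_\infty<1$.

Let $u=u(t)$ be affine in $t$ with derivative $a$. Then
$$\dot x=d(a+p),\qquad \dot s=\frac{a-p}{d},\qquad \dot z=\frac{p-za}{u(t)}, \tag{2.2}$$
where
$$p=H_da,\qquad H_d=(I-DMD)(I+DMD)^{-1}.$$
Each $z_i(t)$ is a quotient of affine functions, so it is constant or strictly monotone.

A *predictor step* increases $t$ with $d$ fixed. A *corrector step* changes $d_i$ and $u_i$ for one $i$ without moving $(x,s)$. If $(M+D^{-2})^{-1}$ is maintained by the Sherman-Morrison formula, each step costs $O(n^2)$ operations.

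### 2.3. Admissible norms

A norm $N$ on $\mathbb R^n$ is absolute if $|y|\le|y'|$ implies $N(y)\le N(y')$. For $K\ge1$, we call an absolute norm *$K$-admissible* if
$$N(H_da)\le K\,N(a)\qquad\text{for all }d>0,\ a\in\mathbb R^n.$$
Let $N_{\min}$ and $\chi N_{\min}$ be the minimum and maximum of $N$ on the Euclidean unit sphere. Put
$$\mathcal L_0=\log\chi+\log\frac{\mu^0}{\gamma^0},\qquad \mathcal L=1+\mathcal L_0+\log\frac{n\mu^0}{\varepsilon}. \tag{2.3}$$

**Lemma 2.2.** *If $W$ is positive diagonal and $WM$ is a $P_*(\kappa)$-matrix, then $N(y)=\|W^{1/2}y\|_2$ is $\sqrt{1+4\kappa}$-admissible, with $\chi^2=\max_iW_{ii}/\min_iW_{ii}$.*

*Proof.* By (2.2), $\dot x_i(M\dot x)_i=a_i^2-p_i^2$. The $P_*(\kappa)$ inequality for $WM$ gives
$$\sum_iW_{ii}(p_i^2-a_i^2)\le4\kappa\sum_iW_{ii}\max\{a_i^2-p_i^2,0\}\le4\kappa\sum_iW_{ii}a_i^2.\qquad\square$$

## 3. Predictor-corrector interior-point algorithm with adaptive weights

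The algorithm is given $K$, but not $N$. It maintains a point $(x,s)\in\mathcal F^+$, weights $w>0$ with $xs\le w^2$, and a direction $\rho$. Either $\rho=-\sigma\mathbf e$, for a parameter $\sigma\in[1/n,1/2]$, or $\rho\ge0$ and $\|\rho\|_1=1$.

A *major iteration* tries to move the weights along
$$w(t)=w(\mathbf e+t\rho),\qquad 0\le t\le1.$$
It uses systems (2.1) with $u(t)=c\,w(t)$, where $0<c\le\mathbf e$. It returns a time $t^*$, a point $(x^+,s^+)\in\mathcal F^+$, and weights $w^+\le w(t^*)$ with $x^+s^+\le(w^+)^2$. There are two outcomes.

- The iteration is *complete*, and $t^*=1$.
- The iteration is *interrupted*, and it also returns a vector
$$p=H_d(c\rho w)\quad\text{with}\quad \|p/w^+\|_1>16K\|\rho\|_1. \tag{3.1}$$

Its *loss* is $\Lambda=\sum_i\log\big(w_i(t^*)/w_i^+\big)\ge0$. We give two implementations.

### 3.1. Deterministic steps (variant D)

Let $\sigma=1/n$, so that $\|\rho\|_1=1$ always, and let $h=1/(340K)$. The vector $d$ is initially $\sqrt{x^0/s^0}$ and is kept between major iterations. The iterate always solves (2.1) with $\|z\|_\infty\le h$.

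A major iteration starts with $t=0$ and $c=\mathbf e$. It repeats the following until $t=1$.

1. Compute $p=H_d(c\rho w)$. If $\|p/u(t)\|_1>16K$, interrupt.
2. (Predictor) Increase $t$ until $t=1$ or some $|z_i|$ equals $h$.
3. (Corrector) For each $i$ with $|z_i|=h$, set $d_i=\sqrt{x_i/s_i}$ and multiply $c_i$ by $\sqrt{1-h^2}$. This resets $z_i$ to $0$.

In both outcomes it returns the current time $t^*$, the current point and $w^+=u(t^*)$.

### 3.2. Randomized steps (variant R)

Let
$$\lambda=24+2\log n,\qquad \sigma=\max\{1/n,\ 1/(\lambda K)\}.$$
At the start of a major iteration, put $d^0=\sqrt{x/s}$ and define $\delta_i\ge0$ by $\sqrt{x_is_i}=w_i/\cosh\delta_i$. This variant keeps $\delta_i\le1$. At time $t$ we represent the $i$th coordinate of a pair $(x,s)$ by
$$P_i=(X,S)=\Big(\frac{x_i}{d_i^0w_i(t)},\ \frac{d_i^0s_i}{w_i(t)}\Big).$$

For each $i$, draw an independent Poisson process $\Pi_i$ of rate $\lambda$ on $\mathbb R\setminus[-\delta_i,\delta_i]$. Its points are generated when first needed. Number them as $\dots<\eta_{i,-1}<0<\eta_{i,1}<\dots$, and put
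$$\eta_{i,0}=0,\qquad c_{i,0}=1/\cosh\delta_i,\qquad c_{i,k}=1\quad(k\ne0).$$
Let $\Gamma_i$ be the boundary of the convex set
$$\{(X,S):\ e^{-\eta_{i,k}}X+e^{\eta_{i,k}}S\ge2c_{i,k}\ \text{ for all }k\in\mathbb Z\}.$$

Since $\Pi_i$ is unbounded in both directions, $\Gamma_i$ lies in the open positive quadrant. The point $c_{i,k}(e^{\eta_{i,k}},e^{-\eta_{i,k}})$ lies on the $k$th line and satisfies all other inequalities strictly. Hence every line contributes an edge, and the edges appear in the order of $k$. All slopes are negative, so distinct points of $\Gamma_i$ are incomparable. The current iterate is interior to edge $0$.

A *cell* $k\in\mathbb Z^n$ selects one line for each coordinate. It defines the system (2.1) with $d_i=d_i^0e^{\eta_{i,k_i}}$ and $c_i=c_{i,k_i}$. The cell is *regular at time $t$* if, for the solution of this system, every $P_i$ is interior to edge $k_i$. It is *good* if $p=H_d(c\rho w)$ satisfies $\|p/w\|_1\le16K\|\rho\|_1$.

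A major iteration starts with $t=0$ and $k=0$, inverts $M+D^{-2}$, and repeats the following.

1. If the cell is not good, interrupt. Return $p$, $t^*=0$, and the point and weights with which the major iteration began.
2. (Predictor) Increase $t$ until $t=1$ or some $P_i$ reaches a vertex. If $t=1$, the iteration is complete.
3. (Corrector) Replace $k_i$ by the index of the other edge at that vertex.

On completion, define $\tilde\delta_i\ge0$ by $\sqrt{x_i^+s_i^+}=w_i(1)/\cosh\tilde\delta_i$. Set $w_i^+=w_i(1)$ if $\tilde\delta_i\le1$, and $w_i^+=\sqrt{x_i^+s_i^+}$ otherwise.

**Algorithm 1: PC IPA with adaptive weights**

> **Input:** $(x^0,s^0)\in\mathcal F^+$, $\varepsilon>0$, $K\ge1$, and a choice of variant D or R.
>
> Set $(x,s):=(x^0,s^0)$, $w:=\sqrt{x^0s^0}$ and $j:=0$.
>
> **while** $x^Ts>\varepsilon$ **do**
> 1. If $j=0$, set $\rho:=-\sigma\mathbf e$.
> 2. Perform a major iteration, and set $(x,s,w):=(x^+,s^+,w^+)$.
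> 3. If it was interrupted, set $\rho:=|p/w|/\|p/w\|_1$ and $j:=j+1$. Otherwise set $j:=\max\{j-1,0\}$.

## 4. Analysis of the predictor-corrector algorithm

This section bounds the number of corrector steps and the loss. It does not use admissibility. We begin with variant D.

**Lemma 4.1.** *The first $T$ major iterations of variant D contain at most $34KT/h$ corrector steps, and their total loss is at most $T/10$.*

*Proof.* During a predictor step, $u(t)$ stays above half of its value at the preceding test. So (2.2) gives $\|\dot z\|_1\le32K+2\le34K$. Each major iteration lasts for time at most $1$, and $z$ does not change between major iterations.

Before each corrector step in coordinate $i$, the number $z_i$ travels from $0$ to $\pm h$. This gives the first bound. Each corrector step loses $-\frac12\log(1-h^2)\le h^2$, so the total loss is at most $34KhT=T/10$. □

We turn to variant R. Until Lemma 4.6, probabilities are conditional on the state at the start of one major iteration. A *polygon point at time $t$* is a pair with $-Mx+s=q$ and $P_i\in\Gamma_i$ for all $i$. By Lemma 2.1 there is at most one. In particular, at most one cell is regular at any time.

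**Lemma 4.2.** *Almost surely, each corrector step is uniquely determined and occurs before time $1$. Moreover, the new cell is regular just after that step.*

*Proof.* Call a vertex *outer* for the adjacent edge whose index is closer to $0$. Given the lines with indices from $0$ to that edge, the position of its outer vertex has a density.

Suppose that a polygon point has two coordinates $i\ne i'$ at vertices. It then solves the system of a cell $k$ for which both vertices are outer. Given the lines of this cell, the curve $t\mapsto(z_i(t),z_{i'}(t))$ is fixed and has planar measure zero, while the two vertex positions have a joint density. There are countably many cells, so this event has probability zero. In the same way, almost surely no coordinate is at a vertex at $t=1$.

Now let a corrector step in coordinate $i$ lead from a cell $k$, regular just before the step, to a cell $k'$. Suppose that $z_i$ were constant for $k'$. Then $P_i$ would stay at the common vertex, and the two systems would have the same solution at all times. This contradicts the regularity of $k$.

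Thus $z_i$ is strictly monotone for $k'$, and $k'$ is regular either just before or just after the step. The first is impossible, because $k$ is regular then. □

For $P=(X,S)>0$ define
$$I(P)=\{\eta\in\mathbb R:\ e^{-\eta}X+e^{\eta}S<2\}.$$
If $\sqrt{XS}=1/\cosh\delta$, this is the open interval of length $2\delta$ centred at $\frac12\log(X/S)$. By definition,
$$P\le P'\ \Rightarrow\ I(P)\supseteq I(P'),\qquad P\in\Gamma_i\ \Rightarrow\ I(P)\cap\Pi_i=\emptyset. \tag{4.1}$$
Put $\theta=\lambda/2$. The next lemma concerns points on the line of edge $0$.

**Lemma 4.3.** *Let $0\le\delta\le1$ and $0\le z<1$, and write $I\big((1+z,1-z)/\cosh\delta\big)=(-l,r)$. Then $0\le l\le\delta\le r$ and*
$$e^{\theta(\delta+l)}\big(2-e^{-\theta(r-\delta)}\big)\le e^{\lambda\delta}+2e^{10}.$$

*Proof.* The numbers $-l$ and $r$ are the roots of
$$\cosh\eta-z\sinh\eta=\cosh\delta. \tag{4.2}$$
The left side is convex in $\eta$. Evaluating it at $-\delta$, $0$ and $\delta$ gives the stated order. If $\theta\delta\le5$, the left side of the claimed inequality is at most $2e^{10}$.

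Let $\theta\delta>5$, and put $b=\delta-l$ and $g=r-\delta$. It suffices to show that $2-e^{-\theta g}\le e^{\theta b}$. This follows from
$$\theta b\ge1-e^{-\theta g}. \tag{4.3}$$
In proving (4.3) we may assume $\theta b<1$.

In the variable $\tanh(\eta/2)$, equation (4.2) is quadratic. The product of its roots gives
$$\tanh(r/2)\tanh(l/2)=\tanh^2(\delta/2).$$
Hence, as $z$ grows from $0$ to its given value, $b$ and $g$ grow from $0$ with
$$\frac{db}{dg}=\frac{\sinh l}{\sinh r}\le1.$$
Along the way $b\le g$ and $l>4/\theta$, so $\coth l\le1+\theta/4\le\theta/2$. Therefore
$$\log\frac{\sinh r}{\sinh l}\le(g+b)\coth l\le\theta g.$$
Thus $db/dg\ge e^{-\theta g}$, and integration gives (4.3). □

The coordinates of the polygon point are dependent, since each is affected by all $n$ polygons. The following inequality bounds a product of them as if they were independent.

**Lemma 4.4.** *Fix $t\in[0,1]$. Let $E$ be the event that a polygon point exists at time $t$, and put $L_i=|I(P_i)|$ on $E$. For all $A_i,B_i\ge0$,*
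$$\mathbb E\Big[1_E\prod_i\big(A_i+B_ie^{\theta L_i}\big)\Big]\le\prod_i\Big(A_i+B_i\big(e^{\lambda\delta_i}+2e^{10}\big)\Big).$$

*Proof.* Write $f_i(P)=A_i+B_ie^{\theta|I(P)|}$. Fix $R>0$. For each $i$, draw $m$ independent copies $\Pi_i^\nu$ of $\Pi_i$, with polygons $\Gamma_i^\nu$.

Call $(\nu_1,\dots,\nu_n)\in\{1,\dots,m\}^n$ *counted* if the corresponding polygons have a polygon point with $I(P_i)\subseteq[-R,R]$ for all $i$. Let
$$Z=m^{-n}\sum_{\text{counted tuples}}\ \prod_if_i(P_i).$$
Then $\mathbb EZ$ is the expectation in the lemma, restricted to the event that all $I(P_i)\subseteq[-R,R]$.

*Step 1: packing boxes.* For fixed $i$, consider the finitely many pairs $(\nu_i,P_i)$ that occur in counted tuples. Define $(\nu,P)\prec(\nu',P')$ if either $P\le P'$ and $P\ne P'$, or $P=P'$ and $\nu<\nu'$. This is a strict partial order. The members of a chain have distinct indices $\nu$.

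Give $(\nu,P)$ the mass $f_i(P)/m$, and let $C_i$ be the largest mass of a chain. Let $\psi(\nu,P)$ be the largest mass of a chain ending at $(\nu,P)$. Assign to $(\nu,P)$ the interval
$$\big(\psi(\nu,P)-f_i(P)/m,\ \psi(\nu,P)\big]\subseteq(0,C_i].$$
Distinct comparable pairs receive disjoint intervals.

Two different counted tuples give distinct comparable pairs in some coordinate. If their polygon points differ, this is Lemma 2.1. If the points coincide, take any coordinate in which the indices differ.

So the products of the assigned intervals are disjoint boxes in $\prod_i(0,C_i]$. Comparing volumes gives
$$Z\le\prod_iC_i. \tag{4.4}$$

*Step 2: the mass of a chain.* Let
$$\xi_i=\sup_{J}\Big|\tfrac1m\#\{\nu:\Pi_i^\nu\cap J=\emptyset\}-\mathbb P(\Pi_i\cap J=\emptyset)\Big|,$$
where $J$ ranges over the open subintervals of $[-R,R]$. Rounding the endpoints of $J$ inwards or outwards to a grid of mesh $\tau$ changes the probability by at most $2\lambda\tau$. The law of large numbers, applied to the finitely many grid intervals, shows that $\xi_i\to0$ in probability as $m\to\infty$.

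Take a nonempty chain in coordinate $i$, and write $\delta=\delta_i$. Its least point satisfies $X+S\ge2/\cosh\delta$. Scale that point down to a point $(1+z,1-z)/\cosh\delta$. By symmetry we may assume $z\ge0$. Let $(-l,r)$ be the interval of the scaled point.

By (4.1), the intervals of the chain are nested and lie in $(-l,r)$. For $y>0$, let $F(y)$ be $1/m$ times the number of chain members whose interval has length at least $y$. Then $F(y)=0$ for $y>\min\{l+r,2R\}$.

If $F(y)>0$, let $J$ be the smallest of these intervals. All the corresponding processes avoid $J$. Since $J\subseteq(-l,r)$, the part of $J$ outside $[-\delta,\delta]$ has length at least $y-\delta-l$. Hence
$$F(y)\le e^{-\lambda\max\{y-\delta-l,\,0\}}+\xi_i.$$
Using $\lambda=2\theta$, the mass of the chain is at most
$$A_i+B_i\Big(1+\int_0^\infty\theta e^{\theta y}F(y)\,dy\Big)\le A_i+B_i\Big(e^{\theta(\delta+l)}\big(2-e^{-\theta(r-\delta)}\big)+\xi_ie^{2\theta R}\Big).$$
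By Lemma 4.3,
$$C_i\le A_i+B_i\big(e^{\lambda\delta_i}+2e^{10}+\xi_ie^{2\theta R}\big).$$
Take expectations in (4.4). Let $m\to\infty$, using $\xi_i\le1$, and then let $R\to\infty$. □

**Lemma 4.5.** *The expected number of corrector steps in a major iteration of variant R is at most $1+2100\lambda K\|\rho\|_1$. In particular, the iteration is almost surely finite.*

*Proof.* Every corrector step, except possibly the last, joins two good cells. Charge it to the cell for which the vertex is outer.

Fix a cell $k$ and a coordinate $i$ with $k_i\ge0$, and consider the vertex between edges $k_i$ and $k_i+1$. The other side is symmetric.

For $0<z_i<1$, let $r$ be the right endpoint of $I(P_i)$. It increases with $z_i$ from $\max\{\eta_{i,k_i},\delta_i\}$ to infinity. The point $P_i$ is interior to its edge when $r<\eta_{i,k_i+1}$, and it is at the vertex when equality holds.

If $k_i>0$, then $r=\eta_{i,k_i}+2\operatorname{artanh}z_i$, so $dr/dz_i=2\cosh^2(|I(P_i)|/2)$. If $k_i=0$, then (4.2) gives
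$$\frac{dr}{dz_i}=\frac{\sinh^2r}{\cosh\delta_i\cosh r-1}\le2\cosh^2(r/2),\qquad r\le|I(P_i)|.$$
In both cases,
$$\frac{dr}{dz_i}\le2e^{|I(P_i)|}. \tag{4.5}$$

Condition on the other polygons and on the lines of $\Gamma_i$ with index at most $k_i$. This fixes $z(t)$ and $r(t)$, and it decides whether $k$ is good. It also fixes the set $\mathcal T$ of times at which $0<z_i(t)<1$ and all other coordinates are interior to their edges.

The variable $\eta_{i,k_i+1}-\max\{\eta_{i,k_i},\delta_i\}$ is still exponential with rate $\lambda$. Since $r(t)$ is constant or strictly monotone, at most one step is charged to this vertex and cell. A change of variables shows that the conditional probability of such a step is at most
$$\lambda\int_{\mathcal T}|\dot r(t)|\;\mathbb P\big(\eta_{i,k_i+1}>r(t)\big)\,dt.$$
For $t\in\mathcal T$, the event inside the integral says precisely that $k$ is regular at time $t$.

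In a good cell, (2.2) together with $c\ge\mathbf e/\cosh1$ and $w(t)\ge w/2$ gives, whenever the cell is regular,
$$\|\dot z\|_1\le(32K\cosh1+2)\|\rho\|_1\le52K\|\rho\|_1.$$
Now sum over good cells, coordinates and both sides. At most one cell is regular at each time, so by (4.5) the expected number of charged steps is at most
$$104\,\lambda K\|\rho\|_1\int_0^1\mathbb E\big[1_E\max_ie^{L_i}\big]\,dt.$$

Lemma 4.4 with one nontrivial factor gives $\mathbb E[1_Ee^{\theta L_i}]\le2e^\lambda$. By Jensen's inequality,
$$\mathbb E\big[1_E\max_ie^{L_i}\big]\le(2ne^\lambda)^{1/\theta}\le e^3.$$
Finally, $104e^3<2100$. □

**Lemma 4.6.** *Let $T$ be the number of major iterations of variant R. For every $m$, the expected total loss of the first $\min\{T,m\}$ of them is at most $\frac1{12}\mathbb E\min\{T,m\}$.*

*Proof.* Let $A=2e^{10}n$, so that $\log(A+1)\le\lambda/2$. Define
$$\Phi=\sum_i\log\frac{A+e^{\lambda\delta_i}}{A+1}.$$
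Then $0\le\Phi\le n\lambda$, and $\Phi=0$ initially. An interrupted iteration has no loss and does not change $\Phi$.

For a complete iteration, put
$$Y=\prod_i\frac{A+e^{\lambda\tilde\delta_i}}{A+e^{\lambda\delta_i}},$$
and put $Y=0$ for an interrupted one. At $t=1$ we have $L_i=2\tilde\delta_i$. So Lemma 4.4 gives $\mathbb EY\le(1+1/n)^n\le e$, conditionally on the past.

A coordinate with $\tilde\delta_i>1$ contributes $\log\cosh\tilde\delta_i\le\tilde\delta_i$ to the loss, and its $\delta_i$ is reset to $0$. The reset lowers its term of $\Phi$ by
$$\log\frac{A+e^{\lambda\tilde\delta_i}}{A+1}\ge\lambda\tilde\delta_i-\frac\lambda2\ge\frac\lambda2\tilde\delta_i.$$
Hence a complete iteration satisfies $\frac\lambda2\Lambda+\Phi^+-\Phi\le\log Y\le Y/e$.

Thus the conditional expectation of $\frac\lambda2\Lambda+\Phi^+-\Phi$ is at most $1$ in every iteration. Sum over the first $\min\{T,m\}$ iterations and use $\lambda\ge24$. □

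## 5. Complexity bound

Fix any $K$-admissible norm $N$. For the analysis only, define a number $U$ with initial value $N(\sqrt{x^0s^0})$. A major iteration updates it by
$$U^+=(1-t^*\sigma)U\quad\text{if }j=0,\qquad U^+=\Big(1+\frac{t^*}{8n}\Big)U\quad\text{if }j\ge1.$$

**Lemma 5.1.** *At the start of every major iteration,*
$$N(w)\le U,\qquad N(\rho w)\le8^{-j}\|\rho\|_1\frac Un.$$
*At termination the first inequality also holds, and so does the second if $j\ge1$.*

*Proof.* We use induction. When $j=0$, the second inequality follows from the first, because $\rho=-\sigma\mathbf e$.

Recall that $w^+\le w(t^*)$. If $j=0$, then $N(w^+)\le(1-t^*\sigma)U$. If $j\ge1$, then $N(w^+)\le N(w)+t^*N(\rho w)\le U^+$. So the first inequality is preserved.

After an interruption, $\rho^+w^+=|p|/\|p/w^+\|_1$. By (3.1) and admissibility,
$$N(\rho^+w^+)\le\frac{K\,N(\rho w)}{16K\|\rho\|_1}\le\frac{8^{-j}U}{16n}\le\frac{8^{-j-1}U^+}{n},$$
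since $U^+\ge U/2$.

After a complete iteration with $j\ge2$, the direction is unchanged, $w^+\le2w$ and $U^+\ge U$. The second inequality therefore holds with $j-1$ in place of $j$. □

**Lemma 5.2.** *If the algorithm performs at least $m$ major iterations, with losses $\Lambda_1,\dots,\Lambda_m$, then*
$$\frac m5\le B+\sum_{i=1}^m\Lambda_i,\qquad\text{where}\quad B=n\mathcal L_0+\frac{\mathcal L}{\sigma}+3.$$

*Proof.* Consider the potential
$$\Theta=\Big(n+\frac1\sigma\Big)\log U-\sum_i\log w_i-\frac j5.$$
We first bound its change in one iteration, leaving aside the change of $j$.

If $j=0$, the change is
$$\frac1\sigma\log(1-t^*\sigma)+\Lambda\le-t^*+\Lambda.$$
If $j\ge1$, we use $1/\sigma\le n$ and $\sum_i\log(1+t^*\rho_i)\ge\log(1+t^*)\ge t^*\log2$. The change is then at most
$$t^*\Big(\frac14-\log2\Big)+\Lambda.$$
An interruption increases $j$ by one. A complete iteration has $t^*=1$ and decreases $j$ by at most one. Since $\frac14-\log2+\frac15<-\frac15$, in every case
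$$\Theta^+\le\Theta-\frac15+\Lambda. \tag{5.1}$$

Next we bound $\Theta$ from below. The inequality of arithmetic and geometric means gives
$$n\log N(y)-\sum_i\log y_i\ge n\log(N_{\min}\sqrt n)\qquad\text{for all }y>0.$$
Apply it to $y=w$ if $j=0$, and to $y=w(\mathbf e+8^j\rho)$ if $j\ge1$. In the second case, Lemma 5.1 gives $N(y)\le(1+1/n)U$, and $\sum_i\log(y_i/w_i)\ge j\log8$. In both cases,
$$n\log U-\sum_i\log w_i-\frac j5\ge n\log(N_{\min}\sqrt n)-1.$$

At the start of each major iteration, $U\ge N_{\min}\|w\|_2>N_{\min}\sqrt\varepsilon$. At its end, $U\ge(1-\sigma)N_{\min}\sqrt\varepsilon$. Since $\sigma^{-1}\log(1-\sigma)\ge-2$, we always have
$$\Theta\ge n\log(N_{\min}\sqrt n)+\frac1\sigma\log(N_{\min}\sqrt\varepsilon)-3.$$

Initially $U\le\chi N_{\min}\sqrt{n\mu^0}$ and $\sum_i\log w_i=\frac n2\log\gamma^0$. So the initial value of $\Theta$ exceeds this lower bound by at most $B$. Summing (5.1) completes the proof. □

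**Theorem 5.3.** *Let $M$ be sufficient, $n\ge2$, $(x^0,s^0)\in\mathcal F^+$ and $0<\varepsilon<n\mu^0$. Run Algorithm 1 with a parameter $K\ge1$. For every $K$-admissible norm, with $\mathcal L_0$ and $\mathcal L$ given by (2.3), the following hold.*

*(i) Variant D is well defined. It performs $O(n\mathcal L)$ major iterations and*
$$O(n^3K^2\mathcal L)$$
*operations.*

*(ii) Variant R is well defined and stops almost surely. In expectation it performs $O(n\mathcal L)$ major iterations and*
$$O\big(n^3(K\mathcal L\log n+n\mathcal L_0)\big)$$
*operations.*

*In both cases the output is a pair $(x,s)\in\mathcal F^+$ with $x^Ts\le\varepsilon$.*

*Proof.* Let $T$ be the number of major iterations.

(i) Lemmas 4.1 and 5.2 give $T\le10B=O(n\mathcal L)$. By Lemma 4.1 there are $O(K^2T)$ steps. Each costs $O(n^2)$ operations after one initial inversion.

(ii) Lemmas 4.2 and 4.5 show that the major iterations are almost surely well defined and finite. By Lemmas 4.6 and 5.2,
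$$\Big(\frac15-\frac1{12}\Big)\mathbb E\min\{T,m\}\le B\qquad\text{for all }m.$$
Therefore
$$\mathbb ET\le10B=O\big(n\mathcal L_0+\min\{n,\lambda K\}\,\mathcal L\big).$$

We always have $\|\rho\|_1\le n\sigma$, and $\lambda Kn\sigma=\max\{n,\lambda K\}$. By Lemma 4.5, the conditional expected cost of a major iteration, including its inversion, is $O(n^3(1+\lambda K/n))$. Multiply this by $\mathbb ET$, and use $\mathcal L_0\le\mathcal L$ and $\lambda=O(\log n)$. □

**Corollary 5.4.** *Under the assumptions of Theorem 5.3, let $K=\sqrt{1+4\kappa}$. Let $W$ be any positive diagonal matrix such that $WM$ is a $P_*(\kappa)$-matrix, and put $\chi^2=\max_iW_{ii}/\min_iW_{ii}$. In units of $n^3$ operations, variant D costs*
$$O\big((1+\kappa)\mathcal L\big),$$
*and variant R has expected cost*
$$O\big(\sqrt{1+\kappa}\,\mathcal L\log n+n\mathcal L_0\big).$$
*Choosing D when $K\le\sqrt n$ and R otherwise gives expected cost $O(\sqrt{n(1+\kappa)}\,\mathcal L)$.*

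*Proof.* Apply Lemma 2.2 and Theorem 5.3. For the last claim, use $K^2\le\sqrt nK$ in the first case and $n\le\sqrt nK$ in the second. □

Thus $\kappa$ may be any number larger than the optimized handicap. The price is the logarithm of the condition number of a scaling that achieves $\kappa$. This logarithm may grow as $\kappa$ approaches the infimum.

**Corollary 5.5.** *Let $M$ be a $P_*(\kappa)$-matrix, and let $(x^0,s^0)$ satisfy the assumptions of [8, Theorem 5.6]. Then variant R with $K=\sqrt{1+4\kappa}$ has expected cost*
$$O\Big(\sqrt{1+\kappa}\,\log n\,\Big(1+\log\frac{n\mu^0}{\varepsilon}\Big)\Big)$$
*in units of $n^3$ operations.*

*Proof.* Take $W=I$ and put $v=\sqrt{x^0s^0/\mu^0}$. The proximity measure of [8] is at most $1/40$ at the starting point, and it is at least $\|\mathbf e-v\|_2/4$ by [8, (4.4)]. So $\|\mathbf e-v\|_2\le1/10$. Since $\sum_iv_i^2=n$,
$$n\mathcal L_0=\sum_i(v_i^2-1-\log v_i^2)=O(1).\qquad\square$$

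**Remark 5.6.** The parameter $K$ need not be known. Run the algorithm for $K=2^m$, $m=0,1,\dots$, giving run $m$ a share of the operations proportional to $(m+1)^{-2}$. By Section 4, any output of any run is correct. The bounds increase by a factor $O(\log^2(2K))$.

**Remark 5.7.** With fast matrix multiplication, the factor $n^3$ in Theorem 5.3(ii) can be replaced by $n^{2.529}$. We use Sankowski's data structure [17], with the bounds listed in [1, Figure 1]. After $O(n^{2.373})$ preprocessing, it changes one entry of a nonsingular matrix, or returns a row of its inverse, in $O(n^{1.529})$ operations. We apply it to the transpose of $M+D^{-2}$.

A corrector step changes one diagonal entry and one entry of the right-hand side. Hence it changes each of the two coefficient vectors of the affine function $x(t)$ by a multiple of one column of the new inverse. All other work in a step is $O(n)$.

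## 6. Examples

**The Csizmadia matrix.** The numerical tests in [8] use the lower triangular matrix with ones on the diagonal and $-1$ below it. Its handicap is exponential in $n$.

Take $W=\operatorname{diag}(4^{-i})$. The entries of $W^{1/2}MW^{-1/2}$ below the diagonal are $-2^{-(i-i')}$, so its symmetric part is diagonally dominant. Hence $WM$ is a $P_*(0)$-matrix, and we may take $K=1$ and $\chi=2^{n-1}$. Without being told $W$, variant D has cost
$$O\Big(n+\log\frac{\mu^0}{\gamma^0}+\log\frac{n\mu^0}{\varepsilon}\Big)$$
in units of $n^3$ operations.

**Discounted games.** Let $M=(I-\beta Q_1)(I-\beta Q_2)^{-1}$, where $Q_1,Q_2$ are stochastic and $0<\beta<1$. Such matrices are sufficient, and their handicap can be of order $n/(1-\beta)^2$ [7]. A non-Euclidean norm gives a parameter that does not depend on $n$.

In (2.2), write $\dot x=(I-\beta Q_2)y$, so that $\dot s=(I-\beta Q_1)y$. Then
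$$(I-\beta Q)y=\frac{2a}{d+1/d},$$
where each row of $Q$ is a convex combination of the corresponding rows of $Q_1$ and $Q_2$. Hence $\|y\|_\infty\le\|a\|_\infty/(1-\beta)$. Moreover,
$$\beta(Q_1-Q_2)y=\dot x-\dot s=(d-1/d)a+(d+1/d)p,$$
so $\|p\|_\infty\le\|a\|_\infty+\|y\|_\infty$.

The maximum norm is therefore admissible with $K=1+1/(1-\beta)$ and $\chi=\sqrt n$. Theorem 5.3 applies with this $K$, whereas $\sqrt{1+4\kappa}$ can be larger by a factor of order $\sqrt n$.

## 7. Conclusion

We gave a PC IPA for sufficient LCPs with a strictly feasible starting point. Its expected work per halving of the duality gap is that of $O(\sqrt{1+\kappa}\log n)$ dense Newton steps, where $\kappa$ bounds the handicap of any row scaling of the matrix. In addition there is a start-up cost, which depends logarithmically on the scaling and on the centrality of the starting point. The scaling is never computed.

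We have not analysed the bit complexity or implemented the method. It remains open whether variant R can be derandomized at the same cost, whether the term $n\mathcal L_0$ is necessary, and whether the dependence on $K$ can be made sublinear.

## References

[1] J. van den Brand, D. Nanongkai, and T. Saranurak, Dynamic matrix inverse: improved algorithms and matching conditional lower bounds, Proc. FOCS (2019), arXiv:1905.05067.

[2] P. Christiano, J.A. Kelner, A. Mądry, D.A. Spielman, and S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, Proc. STOC (2011).

[3] R.W. Cottle, J.-S. Pang, and R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[4] Zs. Darvay, New interior point algorithms in linear programming, Adv. Model. Optim. 5 (2003) 51-92.

[5] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701 (2026).

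[6] B.C. Eaves and H. Scarf, The solution of systems of piecewise linear equations, Math. Oper. Res. 1 (1976) 1-27.

[7] T.D. Hansen and R. Ibsen-Jensen, The complexity of interior point methods for solving discounted turn-based stochastic games, Proc. CiE (2013).

[8] T. Illés, P.R. Rigó, and R. Török, New predictor-corrector interior-point algorithm with AET function having inflection points, Commun. Optim. Theory 2024 (2024) 11.

[9] S. Jiang, R. Kyng, and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403 (2026).

[10] N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4 (1984) 373-395.

[11] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[12] H. Ma, L.A. Végh, and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).

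[13] A. Mądry, Navigating central path with electrical flows: from flows to matchings, and back, Proc. FOCS (2013).

[14] J. Miao, A quadratically convergent $O((\kappa+1)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem, Math. Program. 69 (1995) 355-368.

[15] L. Mirsky, A dual of Dilworth's decomposition theorem, Amer. Math. Monthly 78 (1971) 876-877.

[16] G.-C. Rota and G. Strang, A note on the joint spectral radius, Indag. Math. 22 (1960) 379-381.

[17] P. Sankowski, Dynamic transitive closure via dynamic matrix inverse, Proc. FOCS (2004).

[18] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385-463.

[19] J.F. Sturm and S. Zhang, An interior point method, based on rank-1 updates, for linear programming, Math. Program. 81 (1998) 77-87.
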